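# Scale-free error bounds for classifiers based on spheres of influence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony and Ratsaby bounded the generalization error of classifiers built from $k$ labeled prototypes and their spheres of influence. Their bound is linear in a covering number of the whole metric space, taken at a scale that shrinks with the smallest sphere. We prove a bound that holds in every metric space, is never larger than theirs, and requires only the logarithms of covering numbers of balls around the prototypes. In doubling dimension $D$, at margin $\gamma$ and sample size $m$, the complexity term becomes $O(\min\{kH,(kH/\gamma)^2\}/m)$, where $H=D\ln(2k/\gamma)$. This involves neither the radii of the spheres, nor the diameter of the space, nor $\ln m$. We show that it is optimal up to a constant factor when $\gamma\le k^{\beta}/4$, for any fixed $\beta<1/2$ and all $D$ above a constant. For larger margins we give a lower bound that matches it, in high dimension, to within a factor $\ln^2(2k/\gamma)$.

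*Keywords:* Classification, learning, generalization error, doubling dimension

## 1. Introduction

Prototype classifiers need nothing from the input space except a notion of distance, which makes them attractive for non-Euclidean data. In the classifiers of Anthony and Ratsaby [1], each prototype votes within the ball that reaches to the nearest prototype of the other label, and its vote fades linearly towards the boundary. (The winner-take-all rule is treated in [2].) The main theorem of [1] bounds the error by three times the sample margin error plus a term of order $N\ln(kR/\gamma)/m$. Here $R$ is the sum of the reciprocals of the radii, and $N$ is the covering number of the space at a scale of order $\gamma/R$. In dimension $D$, the number $N$ can be of order $(R/\gamma)^D$, and $R$ is unbounded even for two prototypes.

That analysis uses only the boundedness and the Lipschitz constant of the discriminant. The bounds of Gottlieb, Kontorovich and Krauthgamer [9] for Lipschitz classifiers are likewise exponential in the dimension. Some geometric term is needed: Ashlagi, Livni, Moran and Waknine [3] show that, below a threshold margin, classifiers built from distance functions are unlearnable in some metric spaces. Nor can one appeal to the VC-dimension, which is infinite for the balls of certain norms on $\mathbb R^3$ [4].

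In this paper we replace $N$ by a sum of $k$ logarithms of local covering numbers, remove the dependence on $R$, and prove lower bounds. The argument rests on a special property of spheres of influence: a small sphere can meet a much larger one only where the larger has almost no influence. We describe the spheres in decreasing order of radius. At each stage, the sample points not yet accounted for form few clusters, and the next sphere can be located by reference to these. The cost of the description depends on the number of sample points with small margin, and not on the size of the sample.

The closest earlier scale-free result we know is that of Huang, Jiang, Li and Wu [12]. They show that, after a small random distortion of a doubling metric, the number of subsets cut out by balls is polynomial in the number of points. A count of that type puts a term $k\ln m$ into an error bound with rate $1/m$. We shall see that a factor $\ln m$ is unavoidable for balls with freely chosen radii, but is absent for spheres of influence.

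## 2. The classifiers

Let $(\mathcal X,d)$ be a metric space, not necessarily bounded, and let $B(p,r)$ denote a closed ball. Let $\Pi^+,\Pi^-$ be disjoint non-empty subsets of $\mathcal X$ with union $\Pi=\{p_1,\dots,p_k\}$. Write $r_i$ for the distance from $p_i$ to whichever of $\Pi^+,\Pi^-$ does not contain it. With $[z]_+=\max\{z,0\}$, put

$$s_i(x)=\left[1-\frac{d(x,p_i)}{r_i}\right]_+,\qquad f_\Pi=\sum_{p_i\in\Pi^+}s_i-\sum_{p_i\in\Pi^-}s_i .$$

The *sphere of influence* of $p_i$ is the set on which $s_i>0$. The classifier is $\mathrm{sgn}(f_\Pi)$, where $\mathrm{sgn}(0)=1$. Since $s_i$ has Lipschitz constant $1/r_i$, the discriminant $f_\Pi$ has Lipschitz constant $R(\Pi)=\sum_i1/r_i$.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line, and $[n]=\{1,\dots,n\}$.

## 3. Generalization performance

### 3.1. The probabilistic model

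A sample $\mathbf z$ consists of $m$ examples $(x_l,b_l)$ drawn independently from a distribution $P$ on $\mathcal X\times\{-1,1\}$. We write

$$\mathrm{er}_P(f)=P\{(x,b):\mathrm{sgn}(f(x))\ne b\},\qquad \mathrm{er}^\gamma_{\mathbf z}(f)=\frac1m\,|\{l\le m:b_lf(x_l)<\gamma\}|.$$

We make the customary assumption that the events considered are measurable.

We use the classical double-sample argument in the following form. Append $m$ further independent examples to $\mathbf z$, and let $e(f)$ be the number of these that $\mathrm{sgn}(f)$ misclassifies.

**Lemma 3.1.** *Suppose that, with probability at least $1-\delta/2$, every $f$ in a class satisfies $e(f)\le\Phi(\mathbf z,f)$. Then, with probability at least $1-\delta$, every $f$ in the class satisfies $m\,\mathrm{er}_P(f)\le\Phi(\mathbf z,f)+1$.*

**Proof:** Fix $\mathbf z$ and $f$ violating the conclusion. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [13]. So $e(f)>\Phi(\mathbf z,f)$ with conditional probability at least $1/2$. □

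Exchanging examples $l$ and $m+l$ preserves the distribution of the double sample. To verify the hypothesis of the lemma we may therefore fix the $2m$ examples and exchange each such pair independently with probability $1/2$. We call these *random swaps*.

### 3.2. Covering numbers and two known results

For $A\subseteq\mathcal X$, let $\mathcal N(A,\varepsilon)$ be the least number (possibly infinite) of closed $\varepsilon$-balls, centred in $\mathcal X$, that cover $A$. For a positive integer $D$, the space has *doubling dimension at most $D$* if every ball is covered by $2^D$ balls of half its radius. In that case

$$\mathcal N(B(p,\rho),\varepsilon)\le 2^{D\lceil\log_2(\rho/\varepsilon)\rceil}\qquad(0<\varepsilon\le\rho).\tag{1}$$

For each non-empty $A$ and each $n\ge1$, fix a non-empty set $\Gamma(A,n)$ of at most $n$ points with this property: whenever $\mathcal N(A,\varepsilon)\le n$, each point of $A$ is within $21\varepsilon/20$ of $\Gamma(A,n)$. (Take a cover at $21/20$ times the infimum of such $\varepsilon$. If the infimum is zero, then $|A|\le n$ and $A$ itself will do.)

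An *$\alpha$-cover on $S$* of a function class is a set of functions, not necessarily in the class, such that each member of the class is within $\alpha$ of one of them at all points of $S$.

The result we improve is the following.

**Theorem 3.2** ([1, Theorem 5.1]). *Let $\mathcal X$ have diameter $1$, and let $(\alpha_i)$ and $(\delta_i)$ be positive decreasing sequences with sums $1$ and $\delta$. With probability at least $1-\delta$, for all $k$, all $R\ge1$, all $\gamma\in(0,k]$ and all sets $\Pi$ of $k$ prototypes with $R(\Pi)\le R$,*

$$\mathrm{er}_P(f_\Pi)\le3\,\mathrm{er}^\gamma_{\mathbf z}(f_\Pi)+\frac4m\left(N_0\ln\frac{11k(2R+1)}{\gamma}+\ln\frac{4k}{\gamma\alpha_k\delta_{\lfloor\log_2(2R)\rfloor}}\right),$$

*where $N_0=\mathcal N(\mathcal X,\gamma/(8R+4))$.*

We also need Dudley's inequality [18, Theorem 8.1.6], specialized to random swaps.

**Theorem 3.3.** *Let $V\subseteq\mathbb R^{2m}$ contain $0$ and consist of vectors of Euclidean norm at most $\rho$. Let $M(t)$ be the largest size of a subset of $V$ with all Euclidean distances greater than $t$. If $\xi_1,\dots,\xi_m$ are independent uniform signs and $y>0$, then with probability at least $1-2e^{-y}$,*

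$$\sup_{v\in V}\Big|\sum_{l=1}^m\xi_l(v_{m+l}-v_l)\Big|\le C\left(\int_0^{2\rho}\sqrt{\ln M(t)}\,dt+\rho\sqrt y\right).$$

## 4. Covering numbers for the discriminants

### 4.1. How spheres of different sizes meet

The function $x\mapsto\max\{d(x,\Pi^+),d(x,\Pi^-)\}$ has Lipschitz constant $1$ and takes the value $r_i$ at $p_i$. Hence

$$|r_i-r_j|\le d(p_i,p_j)\quad\text{for all }i,j.\tag{2}$$

This is the only property of the radii that we need. Let $\mathcal G^k$ be the class of all sums $\sum_{i=1}^k\pm s_i$ whose centres and positive radii satisfy (2), with repeated terms allowed. It contains every $f_\Pi$ with $|\Pi|=k$.

**Lemma 4.1.** *If (2) holds and $s_i(x)>0$, then $s_j(x)\le2r_i/r_j$ for every $j$.*

**Proof:** We have $r_j-d(x,p_j)\le r_i+d(p_i,p_j)-d(x,p_j)\le r_i+d(x,p_i)<2r_i$. □

### 4.2. A cover whose size does not depend on the sample size

For $\gamma\in(0,k]$ and an integer $h\ge0$, let $\mathcal G^k(\gamma,h)$ consist of those $f\in\mathcal G^k$ for which there are $\varepsilon_i>0$ and integers $h_i\ge0$ with

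$$\sum_i\frac{\varepsilon_i}{r_i}\le\frac\gamma7,\qquad\sum_ih_i\le h,\qquad\mathcal N\big(B(p_i,200kr_i/\gamma),\varepsilon_i\big)\le2^{h_i}.$$

**Theorem 4.2.** *Let $S\subseteq\mathcal X$ be finite, let $u\ge0$, and put $\eta=\gamma/(20k)$. The functions $f\in\mathcal G^k(\gamma,h)$ that have $|f(x)|<\gamma/2$ for at most $u$ points $x\in S$ admit a $\gamma/5$-cover on $S$ of size at most*

$$4^h\left(4k(1+u)^2\eta^{-4}\right)^k.$$

**Proof:** For every non-empty $A\subseteq S$ fix a farthest-first ordering $y_1,y_2,\dots$ of $A$, as in [8]. That is, $y_{t+1}$ attains the maximum

$$\Delta_t=\max_{x\in A}d(x,\{y_1,\dots,y_t\}).$$

The sequence $\Delta_t$ is non-increasing and ends at $0$.

Given $f$, number its terms so that $r_1\ge\dots\ge r_k$. We construct $\hat s_1,\dots,\hat s_k$ in turn so that

$$|s_i-\hat s_i|\le\eta+\frac{21\varepsilon_i}{20r_i}\quad\text{on }S.\tag{3}$$

These errors sum to at most $\gamma/20+3\gamma/20=\gamma/5$. So it suffices to carry out the construction and count its possible outcomes.

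If $s_i$ vanishes on $S$, take $\hat s_i=0$. Otherwise write $r=r_i$, and let $J$ be the number of indices $j$ with $r_j\ge2r/\eta$. Then $J<i$, so we may define

$$A=\Big\{x\in S:\sum_{j\le J}\hat s_j(x)\le\gamma/4\Big\}.$$

If $x\in S$ and $s_i(x)>0$, Lemma 4.1 gives $\sum_{j\le J}s_j(x)\le k\eta=\gamma/20$, and (3) then gives $x\in A$. So $s_i$ vanishes on $S\setminus A$. On the other hand, if $x\in A$ and $|f(x)|\ge\gamma/2$, then

$$\sum_{j>J}s_j(x)\ge\frac\gamma2-\frac\gamma4-\frac\gamma5=k\eta.\tag{4}$$

In the ordering of $A$, let $t$ be least with $\Delta_t\le4r/\eta$, and write $\Delta=\Delta_t$. The points $y_1,\dots,y_t$ are more than $4r/\eta$ apart, so each $s_j$ with $j>J$ is positive at no more than one of them. Summing (4) over these points, with at most $u$ exceptions, gives $(t-u)k\eta\le k$. Hence

$$t\le(1+u)/\eta .$$

Some point of $A$ lies within distance $r$ of $p_i$. So there is $a\le t$ such that $y=y_a$ satisfies $d(y,p_i)\le r+\Delta$. There are two cases.

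*Case 1: $\Delta\le\eta r/2$.* Let $Q=S\cap B(y,\Delta)$. A point $x\in A\setminus Q$ is within $\Delta$ of another of $y_1,\dots,y_t$, so $d(x,p_i)>4r/\eta-r-2\Delta>r$. Thus $s_i$ vanishes on $S\setminus Q$, while on $Q$ it differs from $s_i(y)$ by at most $\eta/2$. Let $\hat s_i$ be zero off $Q$, and on $Q$ let it equal a multiple of $\eta$ nearest to $s_i(y)$. Then (3) holds.

*Case 2: $\Delta>\eta r/2$.* Now $\eta\Delta/4\le r<2\Delta/\eta$. Let $\nu\ge0$ be the least integer for which $\hat r=(1+\eta)^\nu\eta\Delta/4$ is at least $r$. Then

$$r\le\hat r\le(1+\eta)r,\qquad \nu\le1+\frac{\ln(8/\eta^2)}{\ln(1+\eta)}.$$

Since $\eta\le1/20$, the ball $B=B(y,5\hat r/\eta)$ contains $p_i$ and lies inside $B(p_i,10r/\eta)=B(p_i,200kr/\gamma)$. So some $\hat p\in\Gamma(B,2^{h_i})$ is within $21\varepsilon_i/20$ of $p_i$. Put $\hat s_i(x)=[1-d(x,\hat p)/\hat r]_+$. Changing the radius alters $s_i$ by at most $1-r/\hat r\le\eta$, and moving the centre alters it by at most $21\varepsilon_i/(20r)$. Again (3) holds.

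Given $\hat s_1,\dots,\hat s_{i-1}$, the term $\pm\hat s_i$ is determined by:

- its sign and the number $J$ (at most $2k$ choices);
- the numbers $t$ and $a$ (at most $(1+u)^2/\eta^2$ choices);
- a symbol that records either that $\hat s_i=0$, or the constant of Case 1, or the integer $\nu$ (at most $5+1/\eta+\ln(8/\eta^2)/\ln(1+\eta)\le\eta^{-2}$ choices);
- the number $h_i$ and the position of $\hat p$ in $\Gamma(B,2^{h_i})$.

Taken over all $i$, the last item has at most $\binom{h+k}{k}2^h\le2^k4^h$ possibilities. Multiplying gives the result. □

### 4.3. Doubling spaces

In this subsection $\mathcal X$ has doubling dimension at most $D$. Put

$$K_0(k,\gamma)=k\big(D\ln(2k/\gamma)+\ln k\big).$$

Taking $\varepsilon_i=\gamma r_i/(7k)$ in (1) shows that $\mathcal G^k=\mathcal G^k(\gamma,h)$ for $h=kD\lceil\log_2(1400k^2/\gamma^2)\rceil$. So Theorem 4.2 applies to all of $\mathcal G^k$, and the logarithm of the size of its cover is at most

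$$CK_0(k,\gamma)+2k\ln(1+u).\tag{5}$$

We convert this to a Euclidean packing bound by Dudley's method of random subsamples [7]. Restricting attention to functions with small loss is a form of localization; compare [19]. Let $\psi_\gamma(z)=\min\{1,[2-2z/\gamma]_+\}$, which is $1$ for $z\le\gamma/2$ and $0$ for $z\ge\gamma$. For a fixed double sample and $w>0$, let $V_w$ be the set of vectors $v=(\psi_\gamma(b_lf(x_l)))_{l\le2m}$, with $f\in\mathcal G^k$, that satisfy $\sum_lv_l\le w$.

**Lemma 4.3.** *Let $0<\tau\le1$. If $M$ vectors of $V_w$ have all Euclidean distances greater than $\tau\sqrt w$, then $\ln M\le CK_0(k,\gamma)\ln(2/\tau)$.*

**Proof:** Assume $M\ge2$, and choose a function for each vector. Two of the vectors have $\ell_1$-distance at most $2w$. So the coordinates in which they differ by at most $\tau^2/4$ contribute at most $\tau^2w/2$ to their squared Euclidean distance. There are therefore more than $\tau^2w/2$ other coordinates, and at each of these the two functions differ by more than $\gamma\tau^2/8$.

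Retain each coordinate independently with probability $\min\{1,8\ln M/(\tau^2w)\}$, and let $S$ be the set of retained points. Except with probability at most $\binom M2M^{-4}\le1/8$, every two of the functions differ by more than $\gamma\tau^2/8$ somewhere on $S$.

If $|f(x_l)|<\gamma/2$ then $v_l=1$. So, for each function, the expected number of such points in $S$ is at most $8\ln M/\tau^2$. With probability at least $1/2$, the average of this number over the $M$ functions is at most $16\ln M/\tau^2$. In that event at least $M/2$ of the functions have at most $u=32\ln M/\tau^2$ such points.

Fix $S$ with both properties, and apply (5) with $\gamma\tau^2/4$ in place of $\gamma$. The cover has accuracy $\gamma\tau^2/20$, so these $M/2$ functions need distinct members of it. Thus

$$\ln(M/2)\le CK_0(k,\gamma)\ln(2/\tau)+2k\ln(1+u).$$

For $y\ge1$ we have

$$\ln(1+u)\le\ln y+u/y.\tag{6}$$

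With $y=128k/\tau^2$, this gives $2k\ln(1+u)\le2k\ln(128k/\tau^2)+\frac12\ln M$, and the lemma follows. □

When the margin is large, most prototypes can be discarded. We use Maurey's sampling argument, familiar from the analysis of voting classifiers [16].

**Lemma 4.4.** *For $f\in\mathcal G^k$ and $0<\theta\le1$, there are $n\le\min\{k,CD\theta^{-2}\ln(2/\theta)\}$ and $g\in\mathcal G^n$ such that $|f/k-g/n|\le\theta/8$ throughout $\mathcal X$.*

**Proof:** Let $g$ be the sum of $n$ signed terms of $f$, with indices $i_1,\dots,i_n$ drawn independently and uniformly. Condition (2) is inherited, so $g\in\mathcal G^n$. By symmetrization, with independent uniform signs $\xi_l$,

$$\mathbb E\sup_x\Big|\frac{f(x)}k-\frac{g(x)}n\Big|\le\frac2n\,\mathbb E\sup_x\Big|\sum_{l=1}^n\xi_ls_{i_l}(x)\Big|.\tag{7}$$

Fix the indices, and list the chosen spheres by increasing radius. Cover each, of radius $r$ say, by at most $2^{D\lceil\log_2(64/\theta)\rceil}$ balls of radius $\theta r/64$. Classify points by the first sphere containing them and the first of its covering balls containing them. Points in no sphere form one further class. This gives $M\le1+n2^{D\lceil\log_2(64/\theta)\rceil}$ classes.

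On each class, every $s_{i_l}$ varies by at most $\theta/32$, since earlier terms vanish and later terms have radius at least $r$. The maximal inequality for finitely many sub-Gaussian variables now bounds (7) by $\theta/16+2\sqrt{2\ln(2M)/n}$. This is at most $\theta/8$ for $n=\lceil CD\theta^{-2}\ln(2/\theta)\rceil$ with $C$ large enough. If that number exceeds $k$, take $g=f$ instead. □

## 5. Generalization error bounds

Our first main result makes no assumption on the metric space.

**Theorem 5.1.** *Let $P$ be a distribution on $\mathcal X\times\{-1,1\}$, let $m\ge1$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously*

- *for every $k$ and every set $\Pi$ of $k$ prototypes,*
- *for every $\gamma\in(0,k]$,*
- *for all $\varepsilon_1,\dots,\varepsilon_k>0$ with $\sum_i\varepsilon_i/r_i\le\gamma/8$:*

$$\mathrm{er}_P(f_\Pi)\le3\,\mathrm{er}^\gamma_{\mathbf z}(f_\Pi)+\frac4m\left(\min\Big\{3N,\ \ 3\sum_{i=1}^k\ln N_i+5k\ln\frac{6000k^2}{\gamma}\Big\}+\ln\frac3\delta\right),$$

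*where $N_i=\mathcal N(B(p_i,230kr_i/\gamma),\varepsilon_i)$ and $N=\mathcal N(\mathcal X,\gamma/(8R(\Pi)))$.*

This bound is never larger than that of Theorem 3.2, because $N\le N_0$ and $\ln(11k(2R+1)/\gamma)\ge\ln33>3$. The first entry of the minimum comes from a standard partition argument and is included for this comparison. The substance lies in the second entry. The choice $\varepsilon_i=\gamma/(8R(\Pi))$ gives $\sum_i\ln N_i\le k\ln N$. The choice $\varepsilon_i=\gamma r_i/(8k)$ measures the space around each prototype at that prototype's own scale, and $R(\Pi)$ does not appear at all.

**Proof:** Fix a double sample, let $S$ be its set of points, and apply random swaps. For a fixed subset $T$ of the $2m$ examples, let $a_T$ and $a'_T$ be the numbers of its members that land in the first and second halves. By Hoeffding's inequality, $a'_T-a_T\le\sqrt{2|T|\Lambda}$ except with probability $e^{-\Lambda}$. Since $\sqrt{|T|}\le\sqrt{a_T}+\sqrt{a'_T}$, that inequality implies

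$$\sqrt{a'_T}-\sqrt{a_T}\le\sqrt{2\Lambda}.\tag{8}$$

We require (8) for two families of sets.

For the first family, take integers $k\ge2$ and $q,h,u\ge0$, and put $\gamma'=k(7/8)^q$ and $\eta=\gamma'/(20k)$. For each $\hat f$ in the cover that Theorem 4.2 gives for $S,k,\gamma',h,u$, take $T=\{l:b_l\hat f(x_l)\le7\gamma'/10\}$, with

$$e^{\Lambda}=\frac2\delta\,8^h\left(8k(1+u)^3\eta^{-5}\right)^k.$$

The total probability of failure is at most

$$\frac\delta2\sum_{k,q,h,u}2^{-k}\,\eta\,2^{-h}(1+u)^{-2}=\frac\delta2\cdot\frac12\cdot\frac25\cdot2\cdot\frac{\pi^2}6<\frac\delta3 .$$

For the second family, take $n\ge1$ and fix a map $x\mapsto\hat x$ to a nearest point of $\Gamma(\mathcal X,n)$. Take the at most $4^n$ sets $T$ whose membership depends only on $(\hat x_l,b_l)$, with $\Lambda=3n+\ln(2/\delta)$. The total probability of failure is at most $(\delta/2)\sum_n(4e^{-3})^n<\delta/6$.

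So all these instances of (8) hold with probability at least $1-\delta/2$. Suppose that they do, and let $f=f_\Pi$, $\gamma$ and the $\varepsilon_i$ be given.

Assume first that all $N_i$ are finite. Choose $q$ with $7\gamma/8<\gamma'\le\gamma$. Then $f\in\mathcal G^k(\gamma',h)$ for $h=\sum_i\lceil\log_2N_i\rceil$. Let $u$ be the number of points of $S$ at which $|f|<\gamma'/2$, and let $T$ be the set associated with the approximation $\hat f$ of $f$. Then

$$\{l:b_lf(x_l)\le\gamma'/2\}\subseteq T\subseteq\{l:b_lf(x_l)<\gamma\}.$$

Hence $u\le|T|$, $e(f)\le a'_T$ and $a_T\le m\,\mathrm{er}_{\mathbf z}^\gamma(f)$.

Use (6) with $y=2400k$, together with $1/\eta\le23k/\gamma$ and $64\cdot2400^3\cdot23^5<6000^5$. This gives $\Lambda\le L+u/800$, where

$$L=3\sum_i\ln N_i+5k\ln\frac{6000k^2}\gamma+\ln\frac2\delta .$$

Consequently (8) yields

$$\sqrt{a'_T}-\sqrt{a_T}\le\sqrt{2L}+\tfrac1{20}\big(\sqrt{a_T}+\sqrt{a'_T}\big).$$

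Rearranging and applying the Cauchy–Schwarz inequality,

$$e(f)\le a'_T\le\frac{\big(21\sqrt{a_T}+20\sqrt{2L}\big)^2}{361}\le\frac{347}{361}(3a_T+4L)\le3m\,\mathrm{er}^\gamma_{\mathbf z}(f)+4L.\tag{9}$$

Next assume that $N$ is finite, and take $n=N$ in the second family. The Lipschitz property gives $|f(x)-f(\hat x)|<\gamma/2$. So $T=\{l:b_lf(\hat x_l)\le\gamma/2\}$ contains every misclassified example, and contains only examples with $b_lf(x_l)<\gamma$. Hence (9) also holds with $L=3N+\ln(2/\delta)$.

The theorem follows from Lemma 3.1, since $4\ln(3/2)>1$. □

In a doubling space we can also bring the factor $3$ down towards $1$, and take advantage of large margins.

**Theorem 5.2.** *Let $\mathcal X$ have doubling dimension at most $D$. Let $P,m,\delta$ be as above and let $0<\lambda\le1$. With probability at least $1-\delta$, for every $k$, every set $\Pi$ of $k$ prototypes and every $\gamma\in(0,k]$,*

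$$\mathrm{er}_P(f_\Pi)\le(1+\lambda)\,\mathrm{er}^\gamma_{\mathbf z}(f_\Pi)+\frac{C}{\lambda m}\left(K+\ln\frac1\delta\right),$$

*where $K=\min\{kH,(kH/\gamma)^2\}$ and $H=D\ln(2k/\gamma)$.*

**Proof:** Again fix a double sample and apply random swaps. For integers $n\ge1$ and $q\ge0$, put

$$\gamma'=n2^{-q},\qquad\delta'=\delta2^{-n-q-2},\qquad L=K_0(n,\gamma')+\ln(4/\delta').$$

For $g\in\mathcal G^n$, let $W$ and $W'$ be the sums of $\psi_{\gamma'}(b_lg(x_l))$ over the first and second halves. The total $W+W'$ is unaffected by the swaps.

Form the sets $V_w$ for the parameters $n,\gamma'$. Their vectors have norm at most $\sqrt w$. For an integer $j\ge0$, apply Theorem 3.3 and Lemma 4.3 to $V_w\cup\{0\}$, with $y=\ln(4/\delta')+j$. Except with probability $\delta'e^{-j}/2$, all $g$ with $W+W'\le w$ satisfy

$$W'-W\le C_1\sqrt{w(L+j)},$$

where $C_1$ is an absolute constant. We use this with $w=w_j=36C_1^22^jL/\lambda^2$. As $L+j\le2^jL$, the right side is then at most $\lambda w_j/6$.

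For any $g$, the least $j$ with $W+W'\le w_j$ has $w_j\le2(W+W')+w_0$. So, except with probability $\delta'$, all $g\in\mathcal G^n$ satisfy $W'-W\le\lambda(W+W')/3+6C_1^2L/\lambda$, and hence

$$W'\le(1+\lambda)W+CL/\lambda.\tag{10}$$

Summing over $n$ and $q$, we see that (10) holds for all of them with probability at least $1-\delta/2$.

Given $f=f_\Pi$ and $\gamma$, put $\theta=\gamma/k$. Take $n$ and $g$ from Lemma 4.4, and choose $q$ with $\theta/4<2^{-q}\le\theta/2$. If $bf(x)\le0$, then $bg(x)\le n\theta/8\le\gamma'/2$, so $e(f)\le W'$. If $bg(x)<\gamma'$, then $bf(x)<5\gamma/8$, so $W\le m\,\mathrm{er}^\gamma_{\mathbf z}(f)$.

Finally, $n\le\min\{k,CH/\theta^2\}$. This gives $\ln n\le CH$, and so

$$L\le C\big(nH+\ln(1/\delta)\big)\le C\big(K+\ln(1/\delta)\big).$$

Now apply (10) and Lemma 3.1. □

**Corollary 5.3.** *In doubling dimension at most $D$, with probability at least $1-\delta$, every set $\Pi$ of $k$ prototypes and every $\gamma\in(0,k]$ with $\mathrm{er}^\gamma_{\mathbf z}(f_\Pi)=0$ satisfy*

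$$\mathrm{er}_P(f_\Pi)\le\frac Cm\left(kD\ln\frac{2k}\gamma+\ln\frac1\delta\right).$$

Without (2), the corollary would fail even for two balls on the real line. Let $x$ be uniform on $[0,1]$, always with label $1$, and let $(p-r,p+r)$ be the longest gap in the sample. The function

$$[1-|x+1|/3]_+-[1-|x-p|/r]_+$$

is at least $1/3$ on the sample and negative on the middle third of the gap. With high probability its error is therefore of order $(\ln m)/m$. So the corollary cannot follow from any result that treats all signed sums of such cones alike.

Other available bounds do carry such a factor. Sample compression, as used in [10], needs no geometric assumption, but it requires the prototypes to be sample points and gives $k\ln(m/k)/m$. The tight bounds for voting classifiers over a finite base class [14] also contain a logarithm of the sample size. Bhusal, Do, Merkurjev, Miller and Wojtowytsch [5] obtain bounds governed by the product of $k$ and the dimension for unions of $k$ balls. These concern one fixed radius, assume regularity of the distribution, and have rate $\sqrt{(\ln m)/m}$.

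## 6. Lower bounds

Say that $Y\subseteq\mathcal X$ is *$\gamma$-shattered by $k$ prototypes* if, for each $b:Y\to\{-1,1\}$, some $\Pi$ with $|\Pi|=k$ has $b(y)f_\Pi(y)\ge\gamma$ for all $y\in Y$.

**Theorem 6.1.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) Let $0\le\beta<1/2$, $k\ge2$, $0<\gamma\le k^\beta/4$ and $D\ge8/(1-2\beta)$. Some finite metric space $\mathcal X$ of doubling dimension at most $D$ contains a set $Y$ that is $\gamma$-shattered by $k$ prototypes and satisfies*

$$|Y|\ge c(1-2\beta)\,kD\ln(2k/\gamma),\qquad|Y|\ge ck\ln|\mathcal X|.$$

*(b) Let $1/4\le\gamma\le k/C$ and $D\ge C\ln k$. There are a finite metric space of doubling dimension at most $D$, a distribution $P$ and a sample size $m$ such that, with probability at least $4/5$, some set $\Pi$ of $k$ prototypes has*

$$\mathrm{er}^\gamma_{\mathbf z}(f_\Pi)=0,\qquad\mathrm{er}_P(f_\Pi)\ge\frac cm\min\{kD,(kD/\gamma)^2\}.$$

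Put $\kappa=\lfloor k/2\rfloor$. We first encode a matrix in a metric. Encodings of set systems by distances appear in [3]; here we must also control the dimension.

**Lemma 6.2.** *Let $D\ge3$ and $\ell\ge1$ be integers, let $Y$ and $U$ have at most $2^{(D-2)\ell}$ elements each, and let $E:Y\times U\to[-1,1]$. There is a metric space $\mathcal X\supseteq Y$, with $|\mathcal X|\le2^{D\ell}$ and doubling dimension at most $D$, such that for any distinct $v_1,\dots,v_\kappa\in U$ some set of $k$ prototypes has*

$$f_\Pi(y)=2^{-\ell}\sum_{i=1}^\kappa E(y,v_i)\qquad(y\in Y).$$

**Proof:** The space has four parts: $Y$, two copies $U^+,U^-$ of $U$, and a single point $o$. Identify each of the first three with a set of strings of length $\ell$ over an alphabet of size $2^{D-2}$. Strings in the same part that first differ in place $j$ are at distance $2^{1-j}$. Put

$$d(y,v^\pm)=\tfrac32\mp2^{-\ell}E(y,v),$$

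and let all remaining distances be $2$.

Distances between parts lie in $[1,2]$. Within a part we have an ultrametric with non-zero values in $[2^{1-\ell},1]$. The distances from two points of one part to a point outside it differ by at most $2^{1-\ell}$. These three facts give the triangle inequality.

A ball of radius $r<1$ is a single point or consists of the strings in one part with a given prefix. In the latter case the next letter splits it into at most $2^{D-2}$ sets of diameter at most $r/2$. The whole space is covered by $3\cdot2^{D-2}+1\le2^D$ balls of radius $1/2$. So the doubling dimension is at most $D$.

Take the $v_i^+$ as positive prototypes and the $v_i^-$ as negative ones, adding $o$ as a positive prototype if $k$ is odd. All radii equal $2$. At $y$, the pair $v_i^\pm$ contributes $2^{-\ell}E(y,v_i)$, and $o$ contributes nothing. □

The next lemma uses Spencer's theorem [17], in the form obtained by combining it with [15]: if $G$ is a sign matrix with $n$ rows and at most $n$ columns, and $w$ has entries in $[-1,1]$, then $\|G(w-\sigma)\|_\infty\le C\sqrt n$ for some sign vector $\sigma$.

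**Lemma 6.3.** *For every $\kappa\ge1$ there are an integer $n\in[c\kappa,\kappa]$ and an $n\times\kappa$ sign matrix $G$ such that, for each $b\in\{-1,1\}^n$, some $\sigma\in\{-1,1\}^\kappa$ has $b_a(G\sigma)_a\ge\sqrt\kappa$ for all $a$.*

**Proof:** For $\kappa$ below any fixed constant, take a single row of ones. Otherwise let $n=\lfloor c_0\kappa\rfloor$, for a small constant $c_0$, and choose $G$ uniformly at random.

For a unit vector $v$, the norm $\|G^{\mathsf T}v\|_1$ is a sum of $\kappa$ independent sub-Gaussian variables. Their means lie in $[1/\sqrt3,1]$, by Khinchine's inequality. So the norm lies in $[\kappa/2,2\kappa]$ except with probability $2e^{-c\kappa}$. If $c_0$ is small, some $G$ satisfies this at all points of a $1/8$-net of the unit sphere, which can be taken of size at most $17^n$. On the whole sphere the norm is then at most $16\kappa/7$, and hence at least $\kappa/2-2\kappa/7>\kappa/5$.

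This norm is the support function of $G[-1,1]^\kappa$, which therefore contains the Euclidean ball of radius $\kappa/5$. Let $w$ be a vertex of the non-empty polytope

$$\{w\in[-1,1]^\kappa:Gw=\kappa b/(5\sqrt n)\}.$$

All but at most $n$ of its coordinates are $\pm1$. Rounding the others by Spencer's theorem gives $b_a(G\sigma)_a\ge\kappa/(5\sqrt n)-C\sqrt n$, which is at least $\sqrt\kappa$ for small $c_0$. □

**Proof of Theorem 6.1:** (a) Let $\ell=\lfloor\log_2(\sqrt k/(2\gamma))\rfloor$. Then $\ell\ge1$ and $\ell\ge(\frac12-\beta)\log_2k$. It follows that

$$J:=(D-2)\ell-\lceil\log_2\kappa\rceil\ge\frac{D\ell}2,\qquad\log_2\frac{2k}\gamma\le\ell+3+\frac12\log_2k\le\frac{5\ell}{1-2\beta}.$$

With $n$ and $G$ from Lemma 6.3, apply Lemma 6.2 to

$$Y=[n]\times[J],\qquad U=[\kappa]\times\{-1,1\}^J,\qquad E\big((a,j),(i,\omega)\big)=G_{ai}\omega_j .$$

Given a labeling of $Y$, let $\sigma^{(j)}$ be the vector that Lemma 6.3 supplies for its restriction to $[n]\times\{j\}$. Take $v_i=(i,(\sigma_i^{(j)})_{j\le J})$. Then $f_\Pi(a,j)=2^{-\ell}(G\sigma^{(j)})_a$ has the required sign, and its absolute value is at least $2^{-\ell}\sqrt\kappa\ge\gamma$. Finally $|Y|=nJ\ge ckD\ell$, which gives both size estimates.

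(b) We use points missed by the sample, as is done for voting classifiers in [11]. Put

$$J=\Big\lfloor\frac D4\Big\rfloor,\quad L=\min\Big\{J,\Big\lfloor\frac\kappa{1024}\Big\rfloor\Big\},\quad n=2^L,\quad s=\Big\lfloor\frac{\min\{\kappa/L,\ \kappa^2/\gamma^2\}}{1024}\Big\rfloor,\quad\mu=\frac1{2\sqrt s}.$$

The hypotheses force $k\ge C/4$. For large $C$ they give $s\ge1$ and $\sqrt n\ge100k\ge100s$. They also allow Lemma 6.2 to be applied with $\ell=1$ and

$$Y=[n]\times[J],\qquad U=[\kappa]\times\{-1,0,1\}^J,\qquad E\big((a,j),(i,\omega)\big)=\tfrac12\big(\tfrac\mu2-G_{ai}\omega_j\big).$$

Here $G$ is a uniformly random $n\times\kappa$ sign matrix. Choosing the $v_i$ as in (a), any vectors $\sigma^{(j)}\in\{-1,0,1\}^\kappa$ give

$$f_\Pi(a,j)=\tfrac14\big(\kappa\mu/2-(G\sigma^{(j)})_a\big).$$

Let $P$ be uniform on $Y$ with label $1$, and let $m=nJL/4$. Each point is missed by the sample with probability at least $4^{-L/4}=n^{-1/2}$. So the number missed in a block $[n]\times\{j\}$ has mean at least $100s$. Its variance is at most its mean, since the events are negatively correlated. By Chebyshev's inequality, the block has at least $s$ missed points with probability at least $0.96$.

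In that event let $Q\subseteq[n]$ index the first $s$ of them, and put $\sigma_i^{(j)}=\mathrm{sgn}(\sum_{a\in Q}G_{ai})$. Given the sample, $(G\sigma^{(j)})_a$ is a sum of $\kappa$ independent signs. They have mean $0$ if $a\notin Q$. If $a\in Q$, their mean is $\mathbb E|\sum_{a'\in Q}G_{a'i}|/s\ge\mu$. By Hoeffding's inequality, except with probability $ne^{-\kappa\mu^2/32}\le2^Le^{-8L}<0.01$,

$$(G\sigma^{(j)})_a\ge3\kappa\mu/4\quad(a\in Q),\qquad(G\sigma^{(j)})_a\le\kappa\mu/4\quad(a\notin Q).$$

Call the block good if $Q$ exists and these inequalities hold. In a good block, $f_\Pi$ is negative at the $s$ chosen points and at least $\kappa\mu/16\ge\gamma$ elsewhere. In any other block take $\sigma^{(j)}=0$, so that $f_\Pi\ge\gamma$ throughout it. Then $\mathrm{er}^\gamma_{\mathbf z}(f_\Pi)=0$.

By Markov's inequality, at least half the blocks are good with probability at least $4/5$. Some fixed $G$ therefore achieves this probability over the sample alone. In that event the error is at least $s/(2n)=sJL/(8m)$. Since $sL\ge c\min\{k,Dk^2/\gamma^2\}$, the result follows. □

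Part (a) constrains every learning rule. For any distribution on $Y\times\{-1,1\}$, some $f_\Pi$ has expected $\gamma$-margin error equal to the Bayes error $L^*$. The classical lower bounds [6, Theorems 14.1 and 14.5] say that every rule has worst-case expected error at least

- $c|Y|/m$, over such distributions with $L^*=0$, when $m\ge|Y|$;
- $L^*+c\sqrt{L^*|Y|/m}$, over those with a given $L^*\in(0,1/4]$, when $m\ge C|Y|/L^*$.

Integrating Theorem 5.2 over $\delta$ shows that a set of $k$ prototypes minimizing $\mathrm{er}^\gamma_{\mathbf z}$ has expected error at most $(1+\lambda)L^*+CK/(\lambda m)$ for every $\lambda\in(0,1]$. Optimizing $\lambda$ gives

$$L^*+C\big(\sqrt{L^*K/m}+K/m\big).$$

For fixed $\beta$, part (a) makes $|Y|$ at least a constant multiple of $K$. In that range, therefore, both the complexity term of Theorem 5.2 and its dependence on $\lambda$ are optimal up to constant factors. The estimate $|Y|\ge ck\ln|\mathcal X|$ shows likewise that the order of the term $\sum_i\ln N_i$ in Theorem 5.1 cannot be reduced in general.

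## 7. Conclusions

The generalization error of a classifier based on spheres of influence is governed by the logarithms of local covering numbers, and small spheres carry no penalty. In doubling dimension $D$, the worst-case complexity term is of order $kD\ln(2k/\gamma)/m$ throughout the range of Theorem 6.1(a). This includes, for example, all $k\ge2$, $D\ge24$ and $\gamma\le k^{1/3}/4$.

For larger margins, up to a constant multiple of $k$, our upper and lower bounds differ by a factor of order at most $\ln^2(2k/\gamma)$ when $D\ge C\ln k$. We have not determined the exact order there. The lower bounds use specially constructed spaces, and it would be interesting to know whether Euclidean space admits a smaller rate.
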